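# CERT-ED in Two Inequalities: A Short Proof of the Edit Distance Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting tokens at random before classifying a text yields predictions that provably withstand insertions, deletions and substitutions. The multi-class form of this guarantee is the Levenshtein distance certificate of CERT-ED (Huang et al., 2024). Its existing proof matches up the deletion patterns of two texts, derives a two-sided bound on class scores, and then minimizes over the number of edits of each type. In this paper, we prove the certificate without these three steps. We compare each text with the tokens that the adversary left untouched, and add the two resulting inequalities. The argument is self-contained and gives the same radius for every base classifier, deletion rate and number of classes. It also recovers the pairwise certificate of CERT-ED and its radii for all seven sets of edit operations.

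## 1 Introduction

A robustness certificate guarantees that no perturbation in a given set can change a classifier's prediction. Randomized smoothing provides such guarantees for black-box models by taking a vote over noisy copies of the input (Lecuyer et al., 2019; Cohen et al., 2019). For discrete inputs, masking noise certifies against substitutions (Levine and Feizi, 2020; Zeng et al., 2023). The analysis is short, because the clean and perturbed inputs have the same coordinates.

Edit distance appears harder, since an adversary can shift tokens and change the length of the text. Huang et al. (2023) showed that random deletion nevertheless certifies against all three edit operations, and Huang et al. (2024) extended the certificate to use the top two class scores. Both proofs relate the two texts through a formula that depends on their difference in length. The worst mixture of edits must then be found by a separate optimization.

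We avoid this by never comparing the two texts directly. Let $p$ be the deletion rate, and let $m$ be the smoothed score of the predicted class minus that of a competitor. Suppose at most $r$ edits turn $\bar x$ into $x$, and let $z$ consist of the untouched tokens. With probability at least $p^r$, smoothing either text deletes all its tokens outside $z$, in which case it amounts to smoothing $z$. Since $1\pm m$ are averages of non-negative quantities,

$$
1-m(x)\ge p^r\,(1-m(z)),\qquad 1+m(\bar x)\ge p^r\,(1+m(z)).
$$

Adding these cancels $m(z)$ and leaves $m(\bar x)\ge m(x)-2(1-p^r)$, which is the certificate.

We make the following contributions:

- We prove the Levenshtein distance certificate (Theorem 2) from one elementary inequality, with no bijection, pairwise bound or optimization over edit counts.
- We derive the other CERT-ED certificates (Theorem 1 and Table 1) from the same inequality.
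- We treat ties at the certified radius, which the original statement leaves unspecified. We show that they can occur, and give a tie-breaking rule under which the full radius remains valid (Proposition 3).

## 2 Edit distance robustness

We use the threat model of Huang et al. (2024). Fix any tokenizer and identify a text with its token sequence. Let $\mathcal X$ be the set of finite token sequences, including the empty one, and let $\mathcal Y$ be a finite set of at least two classes.

An *edit* is a deletion ($\mathsf{del}$), insertion ($\mathsf{ins}$) or substitution ($\mathsf{sub}$) of one token. For a set of operations $\mathsf o\subseteq\{\mathsf{del},\mathsf{ins},\mathsf{sub}\}$, let $\operatorname{dist}_{\mathsf o}(\bar x,x)$ be the least number of edits from $\mathsf o$ that turn $\bar x$ into $x$, or $\infty$ if this is impossible. When all three operations are allowed, this is the Levenshtein distance and we drop the subscript.

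A certificate of radius $r$ at $x$ asserts that the prediction at $x$ persists throughout

$$
B_r(x;\mathsf o)=\{\bar x\in\mathcal X:\operatorname{dist}_{\mathsf o}(\bar x,x)\le r\}.
$$

Note the direction: $x$ is the text the classifier receives, and $\bar x$ is a possible original.

## 3 Certified robustness via random deletion

Section 3.1 recalls the smoothing mechanism, and Section 3.2 states the certificates. Appendix A contains complete proofs, which rely on no outside results.

### 3.1 The smoothed classifier

Fix a deletion rate $p=p_{\mathsf{del}}\in(0,1)$. The mechanism of Huang et al. (2023) maps a text $w$ to a random subsequence $\phi(w)$ by deleting each token independently with probability $p$. Given an arbitrary base classifier $f_{\mathrm b}\colon\mathcal X\to\mathcal Y$, the *score* of class $c$ is

$$
p_c(w)=\Pr[f_{\mathrm b}(\phi(w))=c].
$$

The smoothed classifier returns a class $f(w)\in\arg\max_c p_c(w)$.

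### 3.2 Multi-class edit distance certificates

Theorems 1 and 2 and Table 1 are due to Huang et al. (2024), and we keep their numbering. The first result compares the scores of two texts. The original assumes that the sequence of edits is minimal, which we do not need.

**Theorem 1 (General pairwise certificate).** *If $n_{\mathsf{del}}$ deletions, $n_{\mathsf{ins}}$ insertions and $n_{\mathsf{sub}}$ substitutions turn $\bar x$ into $x$, then for every class $c$,*

$$
p^{\,n_{\mathsf{del}}-n_{\mathsf{ins}}}\bigl(p_c(x)-1+p^{\,n_{\mathsf{sub}}+n_{\mathsf{ins}}}\bigr)\;\le\;p_c(\bar x)\;\le\;p^{\,n_{\mathsf{del}}-n_{\mathsf{ins}}}\,p_c(x)+1-p^{\,n_{\mathsf{sub}}+n_{\mathsf{del}}}.
$$

The main theorem concerns a whole Levenshtein ball, and our proof of it does not use Theorem 1. Let $y=f(x)$, and let $y'$ be a class with the highest score at $x$ among the remaining classes.

**Theorem 2 (Levenshtein distance certificate).** *Suppose $p_y(x)\ge\mu_y\ge\mu_{y'}\ge p_{y'}(x)$, and let*

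$$
r=\Bigl\lfloor\log_p\frac{2+\mu_{y'}-\mu_y}{2}\Bigr\rfloor .
$$

*Then $y$ has the highest score at every $\bar x$ with $\operatorname{dist}(\bar x,x)\le r$. It is the only class with that score unless the logarithm is an integer. If $\mu_y$ and $\mu_{y'}$ are random bounds that are simultaneously valid with probability at least $1-\alpha$, then the conclusion holds with probability at least $1-\alpha$.*

The same conclusions hold on $B_r(x;\mathsf o)$ for the radii in Table 1. Here and below, $\Delta=\mu_y-\mu_{y'}\in[0,1]$.

| Adversary's operations $\mathsf o$ | Certified radius $r$ |
|---|---|
| any of the four sets containing $\mathsf{sub}$ | $\lfloor\log_p(1-\Delta/2)\rfloor$ |
| $\{\mathsf{del},\mathsf{ins}\}$ or $\{\mathsf{del}\}$ | $\lfloor\log_p\frac{1}{1+\Delta}\rfloor$ |
| $\{\mathsf{ins}\}$ | $\lfloor\log_p(1-\Delta)\rfloor$ |

*Table 1: The CERT-ED radii for all seven sets of operations. The last radius is infinite when $\Delta=1$.*

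**Ties.** Huang et al. (2024) phrase the conclusion of Theorem 2 as the prediction being $y$, without specifying how ties are broken. This agrees with our statement whenever the logarithm is not an integer. In the remaining case some convention is necessary, and a suitable one makes their phrasing literally true.

**Proposition 3 (Ties).** *In the setting of Theorem 2:*

*(a) Suppose that whenever several classes share the highest score at a text $w$, the classifier $f$ picks one other than $f_{\mathrm b}(w)$. Then $f(\bar x)=y$ for every $\bar x$ with $\operatorname{dist}(\bar x,x)\le r$.*

*(b) No tie-breaking rule that depends only on $w$ and its scores guarantees this for all $p$ and $f_{\mathrm b}$.*

## 4 Comparison with the existing proof

Table 2 lists the steps leading to Theorem 2 in the two proofs.

| Step | Huang et al. (2024) | This paper |
|---|---|---|
| Reference text | A longest common subsequence | The untouched tokens |
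| Relating scores | A bijection between deletion patterns (Huang et al., 2023, Lemma 4), and a second lemma for the unmatched patterns | Conditioning on one event (Lemma 4) |
| Intermediate result | Both bounds of Theorem 1 | None |
| Covering the ball | Minimization over $(n_{\mathsf{del}},n_{\mathsf{ins}},n_{\mathsf{sub}})$ | Adding two inequalities |

*Table 2: Ingredients of the two proofs of Theorem 2.*

**Why the minimization disappears.** The existing proof first eliminates the common subsequence. This leaves the following lower bound on the margin at $\bar x$:

$$
\psi=p^{\,n_{\mathsf{del}}-n_{\mathsf{ins}}}(\Delta-1)+2p^{\,n_{\mathsf{sub}}+n_{\mathsf{del}}}-1.
$$

One must then show that spending the whole budget on substitutions is the worst case. This takes some care, because it can fail for budgets beyond the certified radius. For example, with $p=1/2$ and $\Delta=0$, two substitutions give $\psi=-3/2$ while two insertions give $\psi=-3$.

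We reverse the order of these steps. Before $z$ is eliminated, each of our inequalities involves a single count, and it remains true when that count is increased. Both counts can therefore be replaced by $r$ at the outset, and the types of the edits play no further role.

## 5 Related work

### 5.1 Masking and subsampling

Conditioning on the event that the noise removes every perturbed feature is an established idea. Levine and Feizi (2020, Theorem 1) use it for Hamming distance by applying the same mask to both inputs. Subsampling certificates for training sets (Jia et al., 2021; Rose and Oprea, 2026) and point clouds (Liu et al., 2021) likewise rest on the probability that a sample avoids all modified elements. Our Lemma 4 is an instance of this idea. It needs no shared coordinates or joint distribution for $x$ and $\bar x$, because it only compares a text with one of its own subsequences.

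### 5.2 Deletion smoothing

The closest works are RS-Del (Huang et al., 2023) and CERT-ED (Huang et al., 2024). The former introduced the mechanism and the use of a common subsequence as a reference point. It also proved the bound $p_y(\bar x)\ge p_y(x)-1+p^r$ on the Levenshtein ball (their Theorem 7), by a bijection and a minimization over edit counts as in Table 2.

The later work we know of builds on that analysis. AdaptDel (Huang et al., 2025) combines the bijection with a knapsack bound to handle variable deletion rates. Bostani et al. (2026) describe the RS-Del argument as a coupling through a longest common subsequence, and extend it to soft voting and to deletions confined to part of an executable. Anani et al. (2026) apply deletion certificates to circuit discovery, and Zargarbashi et al. (2026) use them to calibrate cheaper proxy certificates.

Our contribution is the derivation: we keep the scores of the common subsequence as unknowns, round both counts up to $r$, and cancel the unknowns by addition. We are not aware of an earlier proof of the certificate in this form.

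## 6 Conclusion

We have shown that the Levenshtein distance certificate of CERT-ED follows by applying one conditioning inequality twice and adding the results. Retaining the edit counts in the same inequality yields the pairwise certificate and the radii for constrained adversaries.

## 7 Limitations

We simplify the proofs of known certificates and do not enlarge their radii. Like Theorem 2 itself, the argument assumes a deletion rate that does not depend on the input, so it does not replace the analysis of AdaptDel. The guarantees concern the exact smoothed classifier and take valid confidence bounds as given.

## A Proofs for Section 3.2

Given a sequence of edits that turns $\bar x$ into $x$, let $z$ consist of the tokens of $\bar x$ that no edit touches. These appear in the same order in both texts. Every other token of $x$ was written by an insertion or a substitution, and every other token of $\bar x$ was erased by a deletion or a substitution. An edit writes at most one token and erases at most one. Hence $z$ is a subsequence of both texts, with

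$$
|x|-|z|\le a:=n_{\mathsf{sub}}+n_{\mathsf{ins}},\qquad |\bar x|-|z|\le b:=n_{\mathsf{sub}}+n_{\mathsf{del}}. \tag{1}
$$

**Lemma 4.** *If $z$ is obtained from $w$ by removing at most $k$ tokens, then for every $h\colon\mathcal X\to[0,\infty)$,*

$$
\mathbb E\,h(\phi(w))\ge p^k\,\mathbb E\,h(\phi(z)).
$$

*Proof.* With probability at least $p^k$, the mechanism deletes all of those tokens. Given this event, $\phi(w)$ is distributed as $\phi(z)$, by independence. The complementary event contributes a non-negative amount. ∎

### A.1 The pairwise certificate

*Proof of Theorem 1.* Apply Lemma 4 to $h=\mathbf 1_{f_{\mathrm b}\ne c}$ at $x$, and to $h=\mathbf 1_{f_{\mathrm b}=c}$ at $\bar x$. By (1),

$$
1-p_c(x)\ge p^a(1-p_c(z)),\qquad p_c(\bar x)\ge p^b\,p_c(z).
$$

Eliminating $p_c(z)$ gives $p_c(\bar x)\ge p^{b-a}(p_c(x)-1+p^a)$, which is the lower bound. Exchanging the two indicators replaces $p_c$ by $1-p_c$ throughout. This gives $1-p_c(\bar x)\ge p^b-p^{b-a}p_c(x)$, which is the upper bound. ∎

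### A.2 The Levenshtein distance certificate

*Proof of Theorem 2.* Fix a class $c\ne y$, and put

$$
g=\mathbf 1_{f_{\mathrm b}=y}-\mathbf 1_{f_{\mathrm b}=c},\qquad m(w)=\mathbb E\,g(\phi(w))=p_y(w)-p_c(w).
$$

Then $m(x)\ge\Delta$. If at most $r$ edits turn $\bar x$ into $x$, then $a,b\le r$ in (1). Applying Lemma 4 to the non-negative functions $1-g$ and $1+g$ gives

$$
1-m(x)\ge p^r(1-m(z)),\qquad 1+m(\bar x)\ge p^r(1+m(z)). \tag{2}
$$

Adding these, and using $p^r\ge1-\Delta/2$, we obtain

$$
m(\bar x)\;\ge\;m(x)-2+2p^r\;\ge\;\Delta-2+2p^r\;\ge\;0.
$$

The last inequality is strict unless $\log_p(1-\Delta/2)$ is an integer. The argument covers all $c$ and $\bar x$ whenever the two bounds are valid, so the statement about confidence follows. ∎

### A.3 Constrained adversaries

*Proof of the radii in Table 1.* The first row follows from Theorem 2, because restricting the operations can only shrink the ball.

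In the other rows there are no substitutions, so $a+b\le r$. Put $A=p^{-a}\ge1$ and $B=p^{-b}\ge1$. By (1) and Lemma 4, the inequalities (2) hold with exponents $a$ and $b$, respectively, in place of $r$. Multiplying them by $A$ and $B$ and adding gives

$$
B\,m(\bar x)\ge2-A(1-\Delta)-B.
$$

It therefore suffices to check that $A(1-\Delta)+B\le2$.

- In the second row, $AB\le p^{-r}\le1+\Delta$. Since $(A-1)(B-1)\ge0$, we have $A(1-\Delta)+B\le A+B-\Delta\le AB+1-\Delta\le2$.
- In the third row, $B=1$ and $p^a\ge1-\Delta$, so $A(1-\Delta)+B\le2$.

In both cases the final inequality is strict unless the logarithm defining the radius is an integer. The statement about confidence follows as before. ∎

### A.4 Ties

*Proof of Proposition 3.* (a) If $r=0$, the ball contains only $x$, and $f(x)=y$ by definition. So let $r\ge1$, and take a class $c\notin\{y,f_{\mathrm b}(\bar x)\}$ in the proof of Theorem 2. Then $1+g(\bar x)\ge1$, so the outcome in which no token is deleted contributes a positive amount to $1+m(\bar x)$.

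If $z\ne\bar x$, this outcome is among those discarded in the proof of Lemma 4. If $z=\bar x$, then $1+m(z)=1+m(\bar x)>0$ while $p^r<1$. Either way, the second inequality in (2) is strict, and so $m(\bar x)>0$. Thus the only class that can tie with $y$ at $\bar x$ is $f_{\mathrm b}(\bar x)$, and the rule resolves such a tie in favor of $y$.

(b) Take $p=1/2$, $\mathcal Y=\{y,y'\}$, and one-token texts $x=(u)$ and $\bar x=(v)$ with $u\ne v$. Let $f_{\mathrm b}$ return $y'$ exactly when its input contains $v$. The bounds $\mu_y=1$ and $\mu_{y'}=0$ are valid at $x$ and give $r=1$, while both scores at $\bar x$ equal $1/2$. Exchanging the two outputs of $f_{\mathrm b}$ changes the certified class but leaves the scores at $\bar x$ unchanged. A rule that sees only $\bar x$ and these scores therefore fails for one of the two base classifiers. ∎
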